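# The Oil Searching Problem for Many Sources in Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oil is hidden along the edges of a symmetric tree of height $h$, and drilling starts at the root. An adversary holds a map of the oil but cannot tell which subtree is which. An oblivious algorithm has no map. McGregor, Onak and Panigrahy showed that on a star the map is almost worthless: if the adversary finds $k$ sources, the algorithm finds $k-\tilde O(k^{5/6})$ at nearly the same cost. We ask what remains of this on deeper trees, and answer the question for every fixed height, up to polylogarithmic factors.

With $1+\epsilon$ times the adversary's budget, the best oblivious guarantee is $k^{1/M(h-1)}$ sources, where $M(r)$ is the largest product of positive integers with sum $r$. If the algorithm has to respect its budget only in expectation, the answer changes to $k^{1/(h-1)}$. At height $O(\log\log k)$, the adversary may find $k$ sources while every oblivious algorithm with the same strict budget expects to find $O(1)$.

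## 1 Introduction

Suppose that drilling sites are not interchangeable, but are grouped into fields, and the fields into regions. A researcher faces the same hierarchy when choosing an area, then a topic, then a problem. A small success is now worth more than its face value to an expert, because it tells her where she is. A novice obtains the same success and learns much less from it. How far behind does the novice fall?

McGregor, Onak and Panigrahy [1] compared an oblivious driller with an adversary who knows the depths of the oil but not their locations. They treated many sources on a star and a single source in a symmetric tree. At bounded height, obliviousness is cheap in both cases. We study the remaining case, many sources in a tree, and show that it is polynomially expensive from height three on. The reason is that sources already found serve as signposts.

**Search Games:** The partially informed benchmark was introduced in [1] and by Kirkpatrick [2]. Their single-source strategies are relatives of the restart schedule of Luby, Sinclair and Zuckerman [3]. Logarithmic competitive ratios for several targets, and for weighted targets, are known on stars [4,5]. For one source in a symmetric tree with degrees $d_i$, the ratio in [1] is $O(\prod_i 2(1+\log d_i))$. Kirkpatrick and Zilles [6] studied that problem further, and their search also ends at the first goal. We know of no earlier bound on the number of sources that can be collected obliviously in a tree.

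**Maps and clues:** Bouchard, Labourel and Pelc [7] measure the value of different maps of a tree to an agent seeking one treasure. Orseau, Hutter and Lelis [8] show that clue nodes can speed up the search for one solution exponentially. In our problem the clues are themselves the reward. A map with many clues therefore helps the oblivious algorithm even if it cannot read them, and this tension determines the exponents.

**The Problems:** In a *symmetric tree of height $h$*, every node at level $i-1$ has $d_i\ge2$ children, joined to it by edges of positive integer length $\ell_i$, for $1\le i\le h$. There are $n=d_1\cdots d_h$ leaves. A *map* is a set of sources at positive integer distances from the root, with at most one on each root-to-leaf path. A source at a node belongs to the edge above it. (In [1] every path has exactly one source. Our hard maps take that form if the last edges are made very long and sources are added at the ends of dry paths.)

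The map is *presented* by putting the children of each node in an independent, uniformly random order. One unit of drilling extends the drilled region, which is connected and contains the root, by one unit of length. It reveals whether the new point is a source.

Both players know the tree and a number $B$. The *adversary* also knows the map, but not the presentation. An *oblivious* algorithm knows neither. A *strict* budget may never be exceeded, and an *expected* budget must hold in expectation on every map. The adversary always has strict budget $B$, and $K$ denotes the random number of sources it finds.

Let $M(r)$ be the largest product of positive integers with sum $r$, with $M(0)=1$. Then $iM(r-i)\le M(r)$. For $r\ge2$ the maximum is attained with parts 2 and 3, so $M(r)=\Theta(3^{r/3})$.

**Our Contributions:** For fixed $h$, we give an oblivious algorithm with strict budget $(1+\epsilon)B$ that expects to find $\tilde\Omega(E[K^{1/M(h-1)}])$ sources (Theorem 12). Here $\tilde\Omega$ hides a power of $\epsilon/\log n$ that depends on $h$ and that we do not optimize. The exponent of $K$ is optimal, even if the adversary always finds $k$ sources and the algorithm gets a polylogarithmically larger budget (Theorem 3). For an expected budget the optimal exponent is $1/(h-1)$ (Theorems 13 and 15).

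| Height | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| Exponent, strict budget | 1 | 1/2 | 1/3 | 1/4 | 1/6 | 1/9 | 1/12 |
| Exponent, expected budget | 1 | 1/2 | 1/3 | 1/4 | 1/5 | 1/6 | 1/7 |

Section 2 shows that already at height two, where the exponent is 1, no constant fraction of $k$ can be guaranteed. Section 3 treats strict budgets. It builds the hard maps (Section 3.1), puts every adaptive adversary into a normal form (Section 3.2), and derives the algorithm (Section 3.3). Section 4 treats expected budgets.

## 2 Warm-up: Trees of height two

Call the children of the root *fields*, and the edges below them *wells*. One shallow source per field is enough to tell the adversary how deep to drill there.

**Theorem 1.** *For infinitely many $k$ there are a tree of height two and a budget $B$ with the following property. For every oblivious algorithm with expected budget $\beta B$, where $\beta\ge1$, there is a map on which the adversary always finds $k$ sources and the algorithm expects to find $O(\beta k/\sqrt{\log k})$.*

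*Proof.* For an integer $\mu\ge2$, let $m=2^{\mu^2+1}$, $k=\mu m/2$ and $B=4km^2$. Then $\mu=\Theta(\sqrt{\log k})$. Take $m$ fields at distance 1 from the root, each with $m$ long wells. Field number $f$ has a *signpost*, a source at depth $f$ in one of its wells.

Independently, each field has type $j\in\{1,\dots,\mu^2\}$ with probability $2^{-j}/\mu$. Otherwise it is *barren*, which has probability at least $1/2$. A field of type $j$ has *deep* sources at depth $2^jm$ in $2^j$ further wells. The total number of deep sources has mean $2k$ and variance at most $m^2/\mu$. By Chebyshev's inequality it is at least $k$ with probability at least $1/2$.

In that case the adversary finds all signposts at cost at most $2m^3$, and so learns the type of every field. It then drills whole fields to the right depth, paying at most $m^2$ per deep source. It has $k$ of them after total cost at most $2m^3+(k+m/2)m^2\le B$.

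Now consider the oblivious algorithm and one field. Fix all randomness except the type of this field and the positions of its deep sources. Let $c$ be the drilling in its wells when it is barren, and let $n_j$ be the number of wells then drilled to depth $2^jm$. We have $\sum_j n_j2^jm\le2c$. If the field has type $j$, the algorithm hits a deep source with probability at most $n_j2^j/(m-1)$. So the expected number of deep sources it finds in the field is at most
$$\sum_j\frac{2^{-j}}{\mu}\cdot\frac{n_j2^j}{m-1}\cdot2^j\le\frac{4c}{\mu m^2}.$$
Its expected drilling in the field is at least $c/2$. Summing over the fields and adding the signposts, it expects at most $8\beta B/(\mu m^2)+m\le34\beta k/\mu$ sources. Conditioning on the presence of $k$ deep sources at most doubles this. □

## 3 Multiple sources when the budget is strict

### 3.1 Adversary's strategy: following signposts

A *block* with parameters $a,N\ge2$ and $G$ has $a$ levels. The first $a-1$ have degree $N$ and edge length $\sigma=G/N$, and end in $J=N^{a-1}$ nodes called *junctions*. The last level has degree 2 and edges of length $G$, called *gates*. We choose $G$ so that $\sigma$ is an integer and $\sigma\ge J$.

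In a *live* block, junction number $j$ has a signpost at distance $j$ along one of its gates. Its other gate is *open*. The open gate of one uniformly random junction is the *secret gate*, and the map has no oil below any other gate.

**Lemma 2.** *The adversary can get from the top of a live block through its secret gate with at most $a^2G$ drilling.*

*Proof.* For each of the $N$ children of the current node, drill down to any junction at or below that child, and drill both gates to depth $\sigma$. This costs at most $(a+1)\sigma$ per child. The signpost identifies the junction, and hence the child. Move to the child that leads to the secret gate and repeat. The total, including the gate, is at most $(a-1)N(a+1)\sigma+G=a^2G$. □

If a prize of $Y$ sources lies behind the block and $N\approx Y^{1/a}$, an oblivious algorithm expects only about $Y^{1/a}$ sources. Stacking blocks multiplies the exponents, while their heights add.

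**Theorem 3.** *Let $h\ge3$, $k\ge2$ and $\beta\ge1$. There are a tree of height $h$, a budget $B$ and a random map such that the adversary always finds at least $k$ sources, while every oblivious algorithm with strict budget $\beta B$ expects to find $O(\beta^2k^{1/M(h-1)})$. The implied constant is absolute.*

*Proof.* Write $h-1=a_1+\dots+a_R$ with $a_r\in\{2,3\}$ and $\prod_r a_r=M(h-1)$. Define
$$\rho_r=10\beta2^r,\qquad Y_{R+1}=k,\qquad Y_r=3\rho_rY_{r+1}^{1/a_r},\qquad N_r=\lceil Y_{r+1}^{1/a_r}\rceil .$$
Stack blocks with parameters $a_r$, $N_r$ and $G_r=2^{-r}G$, for a suitable $G\ge k$. Finish with a level of degree $k$ and unit edges. The first block is live, and each secret gate leads to the next live block. The last secret gate leads to a star with $k$ sources. Let $B=10G$. By Lemma 2 the adversary collects the star at cost at most $\sum_r9G_r+k\le B$.

Let $\pi_r$ be the probability that the algorithm reaches the $r$-th live block, and let $\pi_{R+1}$ be the probability that it reaches the star. Fix its coins, the presentation and the first $r-1$ secrets, and run it with no oil below block $r$. It finishes at most $\beta B/G_r=\rho_r$ gates of that block, and none if it does not reach the block. The real run agrees with this one until the secret gate is finished. Hence $\pi_{r+1}\le\pi_r\rho_r/N_r^{a_r-1}$.

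In block $r$ the algorithm reaches at most $\beta B/(G_r/N_r)=\rho_rN_r$ junctions, so it finds at most that many signposts. Its expected yield is therefore at most $\sum_r\pi_r\rho_rN_r+\pi_{R+1}k$. Since
$$\rho_rN_r+\rho_rY_{r+1}/N_r^{a_r-1}\le Y_r,$$
backward induction bounds the yield by
$$Y_1\le k^{1/M(h-1)}\prod_{r\ge1}(30\beta2^r)^{2^{1-r}}=16(30\beta)^2k^{1/M(h-1)}.\qquad\square$$

**Remark:** For fixed $h$ these trees have $n=(\beta k)^{O(1)}$, so factors of $\log n$ do not affect the exponent. For some $h=O(\log\log k)$ we have $M(h-1)\ge\log_2k$, and the bound becomes $O(\beta^2)$.

### 3.2 A normal form for any adversary

From now on, let $0<\epsilon\le1$ and put
$$L=100\ln n,\qquad \eta=\epsilon L^{-(h+2)}.$$
Note that $h\le\log_2n\le L/69$, and that there are fewer than $n$ internal nodes. We write $X\gtrsim Y$ if $X\ge\eta^cY$ for a constant $c$ that depends only on $h$.

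A *branch* is an edge together with everything below it. In a presented map, assign to each branch $e$ a value $\tau(e)\in\{1,2,\dots,\infty\}$. If its top edge has a source at distance $x$ from the upper end, then $\tau(e)=x$. Otherwise
$$\tau(e)=\ell+\min_j\,j\,\tau(e_j),$$
where $\ell$ is the length of the top edge, $e_1,e_2,\dots$ are the branches at its lower end from left to right, and $\min\emptyset=\infty$. This is a recursive, order-dependent version of Kirkpatrick's cost measure [2]. For a node $v$ with branches $e_1,\dots,e_d$, let
$$S_v(m,\theta)=\sum_{j\le\min\{m,d\}}\min\{\tau(e_j),\theta\}.$$

The next lemma says that, in distribution, an adversary cannot find oil in a branch without paying for the branches to its left.

**Lemma 4.** *For any adversary one can define, from the presentation and the adversary's coins, a set $Z$ of sources and loads $s(v)\ge0$ on the internal nodes, such that $|Z|$ is distributed as $K$, the root has load at most $B$, and:*

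1. *$\sum_x(\operatorname{dist}(v,x)+s(x))\le s(v)$, where $x$ ranges over the children of $v$ with positive load;*
2. *if the $j$-th branch $e_j$ at $v$ meets $Z$, then $S_v(j,\tau(e_j))\le s(v)$.*

*Proof.* We let the adversary drill in a blank copy of the tree. Each unit of drilling is a *request*, answered "oil" or "dry". From the bottom up we build a responder $\mathcal R_e$ for each branch and a responder $\mathcal R_v$ for each internal node, with the following property:

$(*)$ $\mathcal R_e$ answers "dry" to its first $\tau(e)-1$ requests.

The responder $\mathcal R_e$ answers requests on its top edge truthfully and passes the others to the responder of its lower end.

The responder $\mathcal R_v$ keeps a counter, initially 0, for each real branch $e_j$. Call the branches of its blank copy *slots*. Initially no slot is bound to a branch. It handles the $r$-th request in a slot as follows.

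- If the slot is bound to $e_j$, it passes the request to $\mathcal R_{e_j}$.
- Otherwise it takes the leftmost unbound $e_j$ with counter $r-1$ and raises that counter to $r$. If $r<\tau(e_j)$, it answers "dry". If $r=\tau(e_j)$, it binds the slot to $e_j$, feeds the slot's $r$ requests to $\mathcal R_{e_j}$, and returns the last answer. The earlier answers are "dry" by $(*)$.

The counters of the unbound branches and the request counts of the unbound slots always form the same multiset, so the required $e_j$ exists. These counters are also non-increasing from left to right. Thus, when $e_j$ becomes bound, each branch to its left either is bound or has counter at least $\tau(e_j)$. By then $\mathcal R_v$ has received at least $S_v(j,\tau(e_j))$ requests, and at least $j\tau(e_j)$ if this is its first binding. The latter bound gives $(*)$ for the branch above $v$.

We claim that, under a random presentation, the answers to any adaptive requester have the same distribution as the true answers. We use induction on the height. Let $\mathcal R'_v$ be the responder that sends all requests in slot $j$ to $\mathcal R_{e_j}$. In $\mathcal R'_v$, declare slot $j$ bound when its request count reaches $\tau(e_j)$.

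Fix the orders at the nodes strictly below $v$, so that each branch has a fixed value $\tau$ and a fixed responder. By $(*)$, in both $\mathcal R_v$ and $\mathcal R'_v$ the answers are determined by the requests and by the history of which slot was bound to which branch, and when. Given this history, the unbound branches are uniformly arranged over the unbound positions, subject to one constraint per position. In $\mathcal R_v$ the constraint is that $\tau$ exceeds the counter. In $\mathcal R'_v$ it is that $\tau$ exceeds the request count. The two multisets agree, and the $r$-th request in an unbound slot tests a position of value $r-1$ in both. So the next binding has the same conditional distribution, and $\mathcal R_v$ and $\mathcal R'_v$ are equivalent.

Now fix only the order at $v$ in $\mathcal R'_v$. The orders inside different branches are independent. By induction we may replace the responders $\mathcal R_{e_j}$ by true answers one at a time, treating everything else as the requester. This proves the claim.

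Run the adversary against the responder of the root. Let $Z$ be the sources that cause "oil" answers, and let $s(v)$ be the number of requests received by $\mathcal R_v$. Bindings are one-to-one, so $|Z|$ is the number of "oil" answers and item 1 holds. A branch that meets $Z$ has been bound, which gives item 2. □

We will need to round $j$ up to a power of two. The following lemma, proved in the Appendix, allows this.

**Lemma 5.** *With probability at least $1-1/(2n^2)$ over the presentation, $S_v(2j,\tau(e_j))\le L\,S_v(j,\tau(e_j))$ for every node $v$ and every branch $e_j$ at $v$ with $\tau(e_j)<\infty$.*

A *witness at $u$ with budget $b$* is a set $Z$ of sources below $u$, together with loads on the subtree of $u$, such that $s(u)=b$, item 1 of Lemma 4 holds, and every branch $e_j$ at a node $v$ that meets $Z$ satisfies
$$\tau(e_j)\le s(v)\qquad\text{and}\qquad S_v(2j,\tau(e_j))\le L\,s(v).$$
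A witness remains a witness if we restrict it to a subtree or raise the load of its top node. Every $z\in Z$ is within distance $b$ of $u$. Every node $x$ with a member of $Z$ strictly below it has $s(x)\ge1$ and $\operatorname{dist}(u,x)+s(x)\le b$.

**Corollary 6.** *Let $0<\alpha\le1$. Suppose that an algorithm expects to find $\gtrsim|Z|^\alpha$ sources on every presented map that has a witness $Z$ at the root with budget $B$. Then on a random presentation it expects to find $\gtrsim E[K^\alpha]$, for every adversary.*

*Proof.* If no source is within distance $B$, then $K=0$. Otherwise drilling a single path finds oil with probability at least $1/n$, so we may assume $E[K^\alpha]\ge1/n$. Lemmas 4 and 5 give a witness outside an event that contributes at most $n/(2n^2)$ to $E[|Z|^\alpha]=E[K^\alpha]$. □

### 3.3 Extending to an algorithm that has no map

By Corollary 6 we may fix the presentation. All remaining probabilities refer to the algorithm's coins. Every procedure uses fresh coins and is charged as if nothing had been drilled before, which only overstates its cost.

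Our first tool is the hyperbolic pattern of [1,2], applied recursively as in the exhaustive strategy of [1].

**Lemma 7.** *A* probe *of a branch $e$ with threshold $\theta$ decides whether $\tau(e)\le\theta$, and if so finds a source in $e$. It has* price *$\min\{\tau(e),\theta\}$, may be interrupted at any lower price, and drills at most $L^{h-1}$ times the price paid.*

*Proof.* For real $p\ge0$, let $X_e(p)$ consist of the first $\min\{\lfloor p\rfloor,\ell\}$ units of the top edge and, if $p>\ell$, of all the regions $X_{e_j}((p-\ell)/j)$. By induction this region grows with $p$, stays within distance $p$ of the top, and contains a source exactly when $p\ge\tau(e)$. Its length is at most $p$ times a product of at most $h-1$ harmonic numbers, each at most $L$. Raise $p$ from 0 until a source appears or $p=\theta$. □

A *filter* at a node has parameters $(m,\theta)$ and is either *low* or *high*. A branch passes it if it is among the first $m$ and has $\tau\le\theta$ (low) or $\tau>\theta$ (high).

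The procedure $\mathrm{Scan}(v,F,\gamma,q)$ probes the first $m$ branches at $v$ in uniformly random order with threshold $\theta$, and *accepts* those that pass $F$. It stops with success after $q$ acceptances. With $a$ acceptances so far, it stops with failure if the branches run out or its total price is about to exceed $\gamma(a+1)$. The next lemma is proved in the Appendix.

**Lemma 8.** *Suppose that $y\ge1$ branches pass $F$, and let $P=S_v(m,\theta)$.*

1. *If $P\le\gamma y/2$, then $\mathrm{Scan}(v,F,\gamma,q)$ accepts $\min\{q,y\}$ branches with probability at least $1/2$.*
2. *If $f$ passes $F$ and $\min\{\tau(f),\theta\}\le\Gamma$, then $\mathrm{Scan}(v,F,2\Gamma,1)$ accepts $f$ with probability at least $1/(2y+2P/\Gamma)$.*

For a budget $b$, a *standard* filter is a low filter with
$$m\in\{1,2,4,\dots,2^{\lceil\log_2n\rceil}\},\qquad\theta\in\Theta_b=\{b2^{-r}:0\le r\le\lceil2\log_2n\rceil\}.$$
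There are at most $L^2$ of them.

Given a witness with budget $b$, put $\hat s(v)=\max\{s(v),b/n\}\le b$. For a branch $f=e_j$ at $v$ that meets $Z$, let $F_f=(m_f,\theta_f)$ be the standard filter with the least $m_f\ge j$ and the least $\theta_f\ge\tau(f)$. Let $y_f$ be the number of branches that pass it. Either $\theta_f\le2\tau(f)$ or $\theta_f\le b/n^2$, so
$$S_v(m_f,\theta_f)\le2L\hat s(v).\tag{1}$$

Given a parameter $w\ge1$, call $f$ *rich* if $y_f\ge w\hat s(v)/b$. Call a node rich if it has a rich branch. By (1), Lemma 8(1) applies to the filter of a rich branch with $\gamma=4Lb/w$.

**Lemma 9.** *At most $w/(2\eta)$ members of $Z$ lie on the top edge of a branch that is not rich.*

*Proof.* At a node $v$, the non-rich branches with a given filter $F_f$ all pass that filter, so there are at most $w\hat s(v)/b$ of them. The loads on each level sum to at most $b$, so $\sum_v\hat s(v)\le(h+1)b$. The total is at most $(h+1)L^2w\le w/(2\eta)$. □

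The algorithm aims for about $w$ sources. Above the first rich node, it can follow the witness at a loss of about $w$ per level. By trying many paths it saves one of these factors. The endpoints of the paths are then tested by scanning them. False candidates can make the tests expensive only by yielding oil, and then the algorithm reaches its aim anyway.

---

**Algorithm 1:** $\mathrm{Search}(u,b)$, for a node $u$ with $g\ge1$ levels below it.

1. Choose uniformly $i\in\{0,\dots,g\}$, $w\in\{2^r/\eta:0\le r\le\log_2n\}$ and $b'\in\Theta_b$. Let $D$ and $\ell^*$ be the total and the largest length of the first $i$ edges on a path down from $u$ (both 0 if $i=0$). Set
$$\Gamma=\min\{\eta b,\max\{b/w,\ell^*/2\}\},\quad t=\lfloor\eta b/\Gamma\rfloor,\quad\gamma=4Lb/w,\quad q=\lceil\eta wb'/b\rceil.$$
2. Choose a standard filter $F$ uniformly. Choose $F_1,\dots,F_i$ uniformly from the standard filters and the high filters $(m,\Gamma)$ with $m$ in the same range.
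3. Perform the following trial $t$ times, but start no new trial once the scans in (b) have accepted at least $\eta^2w$ branches in total.
   - (a) Set $v:=u$. For $l=1,\dots,i$, run $\mathrm{Scan}(v,F_l,2\Gamma,1)$, drill the top edge of the accepted branch, and move $v$ to its lower end. End the trial if a scan fails, or if this path hits a source or is about to go beyond distance $b$ from $u$.
   - (b) If $v$ is internal, $D<b$, and no earlier trial reached $v$, run $\mathrm{Scan}(v,F,\gamma,q)$. If it succeeds and $i\ge1$, call $\mathrm{Search}(v,\min\{b',b-D\})$.

---

Since $w\ge1/\eta$, we always have
$$b/w\le\Gamma\le\eta b,\qquad \max\{1,\eta b/(2\Gamma)\}\le t\le\eta w.$$

**Lemma 10.** *$\mathrm{Search}(u,b)$ drills at most $(1+g\epsilon/h)b$.*

*Proof.* We use induction on $g$. In the last trial performed, the path and the recursive call together cost at most $(1+(g-1)\epsilon/h)b$, because the call has budget at most $b-D$. The remaining costs are as follows.

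- The scans in (a) have total price at most $2th\Gamma\le2h\eta b$.
- The scans in (b) accept at most $\eta^2w+q\le3\eta w$ branches, so their price is at most $\gamma(t+3\eta w)\le16L\eta b$.
- If there are earlier trials, then $\Gamma<\eta b$, so $\Gamma\ge\ell^*/2\ge D/(2h)$. Their paths cost at most $tD\le2h\eta b$.
- The earlier trials make at most $\eta^2w/q\le\eta b/b'$ recursive calls, each of cost at most $2b'$.

By Lemma 7 these amount to at most $22L^h\eta b\le\epsilon b/h$ drilling. □

**Lemma 11.** *If there is a witness $Z$ at $u$ with budget $b$, then $\mathrm{Search}(u,b)$ expects to find $\gtrsim|Z|^{1/M(g-1)}$ sources.*

*Proof.* We use induction on $g$. Let $k=|Z|\ge1$ and $\kappa=k^{1/M(g-1)}$. Every outcome of Steps 1 and 2 has probability $\gtrsim1$, so we may prescribe the outcome. Take the largest available $w\le\max\{1/\eta,\eta\kappa\}$. Then $\eta\kappa/2\le w\le\kappa/\eta$.

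We first describe how to follow a non-rich branch $f$ that meets $Z$.

- If $\tau(f)\le\Gamma$, use the filter $F_f$. Here $y_f\le w$, and $P/\Gamma\le2Lw$ by (1). By Lemma 8(2), $f$ is accepted with probability at least $1/(8Lw)$.
- If $\tau(f)>\Gamma$, use the high filter $(m_f,\Gamma)$. Here $P\le2Lb$ by (1), and $y\le P/\Gamma$. So $f$ is accepted with probability at least
$$\Gamma/(8Lb)\ge1/(8Lw).\tag{2}$$

*Case 1: $u$ has a rich branch $f$.* Take $i=0$, $b'=b$ and $F=F_f$. Since $y_f\ge w$, we have $q\le y_f$. With probability at least $1/2$ the first scan finds $q\ge\eta w\gtrsim\kappa$ sources.

*Case 2: more than half of $Z$ has no rich node above it.* Lemma 9 gives $w>\eta k\ge\eta\kappa$. Hence $w=1/\eta$ and $\kappa\le k<\eta^{-2}$. Choose $i$ and the filters to follow the path to one such source. The first trial hits it with probability at least $(8Lw)^{-h}\gtrsim1\gtrsim\kappa$.

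*Case 3: neither of the above.* For each $z\in Z$ that has a rich node above it, let its *target* $x$ be the highest such node. Associate with $x$ the following parameters:

- its level $i\in\{1,\dots,g-1\}$ below $u$;
- the filters $F_1,\dots,F_i$ that follow the path to $x$;
- the filter $F=F_f$ of a rich branch $f$ at $x$;
- the least $b'\in\Theta_b$ with $b'\ge\hat s(x)$.

By the pigeonhole principle, a set $Z'\subseteq Z$ with $|Z'|\gtrsim k$ shares all these parameters. Prescribe them, and let $X$ be the set of targets of $Z'$.

Let $p_x$ be the probability that Step 3(a) reaches $x\in X$. We claim that
$$tp_x\ge\frac{\eta}{16L}(8Lw)^{-(i-1)}.\tag{3}$$
If $\Gamma=b/w$, this follows from $t\ge\eta w/2$ and $p_x\ge(8Lw)^{-i}$. Otherwise $\Gamma\le\ell^*/2$, so the branch on the path with the longest top edge has $\tau>\Gamma$. By (2) it is accepted with probability at least $\Gamma/(8Lb)$. Together with $t\ge\eta b/(2\Gamma)$, this gives (3) again.

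Suppose that, with probability at least $1/2$, the scans in (b) accept at least $\eta^2w$ branches. These branches are disjoint and each yields a source, so the expected yield is at least $\eta^2w/2\gtrsim\kappa$.

Otherwise each of the $t$ trials is started with probability at least $1/2$. Let $\pi_x$ be the probability that $x$ is ever reached. A given trial starts with $x$ still unreached with probability at least $1/2-\pi_x$, and it then reaches $x$ with probability $p_x$. Hence $\pi_x\ge tp_x(1/2-\pi_x)$, and so
$$\pi_x\ge\tfrac14\min\{1,tp_x\}\gtrsim w^{-(i-1)}.$$

Since $b'\le2\hat s(x)$, we have $q\le\lceil2\eta y_f\rceil\le y_f$. So when $x$ is first reached, its scan succeeds with probability at least $1/2$. The recursive call then has budget $\min\{b',b-D\}\ge s(x)$. If $k_x$ members of $Z'$ lie below $x$, the call expects $\gtrsim k_x^{1/M(g-1-i)}$ sources by induction. The subtrees of the targets are disjoint, so the expected yield is
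$$\gtrsim\frac{\sum_{x\in X}k_x^{1/M(g-1-i)}}{w^{i-1}}\gtrsim\frac{k^{1/M(g-1-i)}}{w^{i-1}}\ge\frac{\kappa^i}{w^{i-1}}\gtrsim\kappa.$$
Here we used the subadditivity of powers with exponent at most 1, and then $iM(g-1-i)\le M(g-1)$. □

Corollary 6 and Lemmas 10 and 11 give our main theorem, whose exponent matches Theorem 3.

**Theorem 12.** *On a symmetric tree of height $h$, the oblivious algorithm $\mathrm{Search}(\mathrm{root},B)$ has strict budget $(1+\epsilon)B$. For every map and every adversary with strict budget $B$, it expects to find $\gtrsim E[K^{1/M(h-1)}]$ sources.*

## 4 Generalizing to a budget that holds in expectation

With an expected budget, an algorithm that passes a secret gate by luck can afford to overspend behind it. Stacked blocks then lose their advantage over a single tall block.

### 4.1 Adversary's strategy: a single block

**Theorem 13.** *Let $h\ge3$ and $k\ge2$. There are a tree of height $h$, a budget $B$ and a random map such that the adversary always finds at least $k$ sources, while every oblivious algorithm with expected budget $\beta B$ expects to find at most $4\beta h^2k^{1/(h-1)}$.*

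*Proof.* Take one live block with $a=h-1$, $N=\lceil k^{1/a}\rceil$ and $G\ge k$. Put a star with $k$ unit edges and $k$ sources behind its secret gate. By Lemma 2, $B=h^2G$ suffices for the adversary.

The algorithm expects to find at most $\beta B/\sigma=\beta h^2N$ signposts. Fix its coins and the presentation, and suppose that it finishes $r$ open gates when the star is left dry. Over the choice of the secret, the real run reaches the star with probability $r/J$, and finishes at least $r/2$ gates on average. So overall the star is reached with probability at most $2\beta B/(GJ)$. The expected yield is at most $\beta h^2(N+2k/J)\le4\beta h^2k^{1/a}$. □

### 4.2 Extending to an algorithm that spends in proportion to its yield

Let $h\ge2$ and $\epsilon=1$. Standard filters now refer to the budget $b=B$.

---

**Algorithm 2:** $\mathrm{Expand}(v)$, with a parameter $w\ge1$ and a standard filter $F$.

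1. For each $\theta\in\Theta_B$, probe the branches at $v$ from left to right with threshold $\theta$, up to a total price of $2LB$. *List* every branch in which a source was found.
2. For each listed branch with no source on its top edge, let $x$ be the lower end of that edge. Run $\mathrm{Scan}(x,F,4LB/w,\infty)$, and with probability $1/w$ call $\mathrm{Expand}(x)$.

---

**Lemma 14.** *Let $Y$ be the expected yield of $\mathrm{Expand}(\mathrm{root})$. Its drilling is always at most $hnB$, and in expectation at most $B(1+Y/w)/\eta$. If there is a nonempty witness $Z$ at the root with budget $B$, then for some $F$ and some power of two $w\le n$ we have $\min\{Y,w\}\gtrsim|Z|^{1/(h-1)}$.*

*Proof.* Each probe stays within distance $B$ of its node, so all drilling is within distance $hB$ of the root. This gives the first bound.

Every listed or accepted branch contains a source that was found, and a source lies in at most $h$ branches. So in expectation at most $hY$ branches are listed, at most $hY$ are accepted, and at most $1+hY/w$ calls are made. The expected price is at most $2L^2B(1+hY/w)+8hLBY/w$. Lemma 7 gives the second bound.

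Let $k=|Z|$ and $\kappa=k^{1/(h-1)}$. Let $w$ be the largest power of two not exceeding $\max\{1,\eta\kappa\}$, so that $w\gtrsim\kappa$. By (1), a call at $v$ lists every branch at $v$ that meets $Z$. Thus if $w=1$, all of $Z$ is found.

If $w>1$, then $w\le\eta k$. By Lemma 9, at least half of $Z$ lies on top edges of rich branches, and at least $k/(2L^2)$ of these branches share a filter $F$. Consider one of them. If it is at the root, it is listed. Otherwise its node is scanned as long as at most $h-2$ intermediate nodes are expanded, and the scan then accepts it with probability at least $1/2$, by Lemma 8(1). Hence $Y\gtrsim k/w^{h-2}\ge\kappa$. □

Running Algorithm 2 with probability about $\min\{1,w/Y\}$ would bring its cost under control. However, $Y$ is unknown, and a wrong guess must not break the budget. We enforce the budget by resampling.

**Theorem 15.** *On symmetric trees of height $h\ge2$, there is an oblivious algorithm with expected budget $B$ that expects to find $\gtrsim E[K^{1/(h-1)}]$ sources, for every map and every adversary with strict budget $B$.*

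*Proof.* Guess uniformly $F$, a power of two $w\le n$, and $p\in\{2^{-r}:0\le r\le\lceil\log_2(n+1)\rceil\}$. Let $\mathcal P$ be the procedure that runs $\mathrm{Expand}(\mathrm{root})$ with probability $p$ and otherwise does nothing. Let $C$ be its drilling.

Given a witness $Z$, call the guess *right* if $F$ and $w$ are as in Lemma 14 and $p$ is the largest value not exceeding $1/(1+Y/w)$. This has probability $\gtrsim1$. For the right guess, $E[C]\le B/\eta$, and $\mathcal P$ expects to find $pY\ge\min\{Y,w\}/4\gtrsim|Z|^{1/(h-1)}$ sources.

Let $A=2LB/\eta$ and run $\mathcal P$. For $r=0,1,\dots$, when its drilling is about to exceed $2^rA$, pause it and perform *check $r$*. The check runs $2^r$ independent copies of $\mathcal P$, and aborts everything if their combined drilling is about to exceed $2^rA$. Since $C\le hnB$, there are at most $L$ checks.

Fix any presented map and any guess, and let $p_r=\Pr[C>2^rA]$. Check $r$ is reached and passed with probability at most $p_r(1-p_r)^{2^r}\le2^{-r}$. At most $2A$ is drilled by the end of check 0, and at most $3\cdot2^rA$ between the ends of checks $r$ and $r+1$. So the expected drilling is at most $(3L+2)A$.

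For the right guess, Markov's inequality shows that each check fails with probability at most $E[C]/A\le1/(2L)$, independently of the main run. So the checks preserve at least half of the expected yield.

Finally, run this whole process with probability $B/((3L+2)A)\gtrsim1$, and apply Corollary 6. □

## A Omitted Proofs

### A.1 Lemma 5

*Proof.* We use the Chernoff bound for sampling without replacement [9]: if a sum of values sampled from a population in $[0,\theta]$ has mean $\mu$, then it is at most $\mu/2$ with probability at most $e^{-\mu/(8\theta)}$.

Fix a node $v$ of degree $d$ and the orders strictly below it. Fix also an index $j\le d$ and one of the finite values $\theta$ that $\tau$ takes on the branches at $v$. Condition on the set of the first $\min\{2j,d\}$ branches. This determines $S_v(2j,\theta)$, and $S_v(j,\theta)$ is then a sample sum with mean at least $S_v(2j,\theta)/2$. So the event
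$$S_v(2j,\theta)>\max\{L\theta,\;4S_v(j,\theta)\}$$
has probability at most $e^{-L/16}\le n^{-6}$.

There are at most $2n^2$ triples $(v,j,\theta)$. Hence none of these events occurs, except with probability at most $2n^{-4}\le1/(2n^2)$. Now take $\theta=\tau(e_j)$, and note that $\theta\le S_v(j,\theta)$ and $L\ge4$. □

### A.2 Lemma 8

*Proof.* For item 1, cut the random order after each passing branch. Let $X_1,\dots,X_y$ be the total prices of the $y$ pieces that end in a passing branch. Permuting these pieces preserves the uniform distribution, so the $X_r$ are exchangeable, and $E[X_1]\le P/y\le\gamma/2$. The averages $(X_1+\dots+X_r)/r$ therefore form a nonnegative reverse martingale. By Doob's maximal inequality, they are all at most $\gamma$ with probability at least $1/2$. In that case the price limit never stops the scan before its last required acceptance.

For item 2, generate the order from independent uniform keys in $[0,1]$, and let $H=y+P/\Gamma\ge1$. Suppose that $f$ has key $x$. Another passing branch precedes $f$ with probability at most $xy$. By Markov's inequality, the branches that precede $f$ have total price above $\Gamma$ with probability at most $xP/\Gamma$. If neither happens, $f$ is accepted. So $f$ is accepted with probability at least $\int_0^{1/H}(1-Hx)\,dx=1/(2H)$. □
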